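# Existence and rigidity of linear M-quantile models for panel data

Claude

*Autonomous unpublished manuscript*

## Abstract

M-quantile regression with fixed effects fits a linear function of the covariates at each level, using an asymmetric Huber loss. We ask whether any distribution has such M-quantiles when the slopes vary with the level. The tuning constant is fixed and common to all levels. We construct a distribution whose M-quantile function is any given positive multiple of the logit, which yields an exactly linear heteroscedastic model. On a small enough ball of covariate values, every smooth slope function on a compact interval of levels is attained. Two restrictions are then established. If all large multiples of a non-constant curve are M-quantile functions, that curve is the quantile function of an infinitely differentiable distribution function. Moreover, on convex covariate sets with interior points, quantiles and M-quantiles are both linear at all levels only if the slopes are constant, provided one conditional support is an interval longer than the tuning constant.

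**Keywords:** M-quantile regression, Huber loss, fixed effects, model specification, functional equation.

## 1 Introduction

Quantile regression with fixed effects (QRFE) describes how covariates act on different parts of a response distribution in longitudinal data (Koenker, 2004). Its theory is still developing (Arellano et al., 2026; Chiang and Wu, 2026). Two alternatives replace the absolute loss. Expectile regression uses the squared loss (Newey and Powell, 1987), and Barry et al. (2023) adapt it to fixed effects. M-quantile regression uses the Huber loss (Breckling and Chambers, 1988), and is applied to small area estimation (Chambers and Tzavidis, 2006) and longitudinal data (Tzavidis et al., 2016).

Danilevicz et al. (2024) bring the three losses together. They postulate linear conditional quantiles and estimate the coefficients with each loss, which gives in particular M-quantile regression with fixed effects (MQRFE). This raises a question that comes before estimation. Can Huber M-quantiles be linear at every level, with slopes that depend on the level?

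For the other two losses the answer is immediate. Quantiles and expectiles are scale equivariant, so both are linear in a linear location-scale model (Newey and Powell, 1987; Yao and Tong, 1996), although they need not be linear together in other models (Koenker, 2005, Section 2.8). Scale equivariance is special to power losses (Bellini et al., 2014), and the Huber loss lacks it.

Related work concerns single distributions. Jones (1994) shows that every M-quantile function is a quantile function, whereas our question needs a converse. Newey and Powell (1987) recover a distribution from its expectiles. Koenker (1993) and Zou (2014) construct distributions with a prescribed relation between expectiles and quantiles. Bianchi et al. (2018) attach a working likelihood to the Huber loss at one level. We know of no earlier model with full support whose Huber M-quantiles are linear at all levels with non-constant slopes.

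We give such a model explicitly (Theorem 1), and show that any smooth slope function on a compact interval of levels occurs on a small ball of covariate values (Theorem 2). On an unbounded range of scales, curves of location-scale form are forced to have an infinitely differentiable inverse (Theorem 3). Finally, we classify the cases in which quantiles and M-quantiles are both linear at three collinear covariate values (Proposition 1). Under a mild support condition, only constant slopes remain (Theorem 4).

Section 2 contains the model and the results. Section 3 applies them to the simulation designs of Danilevicz et al. (2024), and Section 4 concludes.

## 2 Model and theoretical results

### 2.1 The model

Let $\rho_\tau(u)=|\tau-\mathbb 1_{u\le0}|\,g(u)$, where $\tau\in(0,1)$ and $g$ is even and convex. The three usual choices are $g_1(u)=|u|$, $g_2(u)=u^2$ and the Huber loss $g_3$, defined by $g_3(0)=0$ and
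$$g_3'(u)=[u]_c:=\max\{-c,\min(u,c)\}.$$
The constant $c\in(0,\infty)$ does not depend on $\tau$.

For $Y$ with distribution function $F$, let
$$A(y)=\mathbb E[g'(Y-y)\mathbb 1_{Y>y}],\qquad B(y)=\mathbb E[g'(y-Y)\mathbb 1_{Y\le y}],$$
where $g'$ is the right derivative. The $g$-quantile at level $\tau$ is the smallest $y$ with $\tau A(y)\le(1-\tau)B(y)$. We denote it by $Q(\tau)$ when $g=g_1$, and by $M(\tau)$, the M-quantile, when $g=g_3$. Both functions are left-continuous. Except in Theorem 1, we take $g=g_3$, so that
$$B(y)=\int_{y-c}^yF(u)\,du,\qquad A(y)=\int_y^{y+c}\{1-F(u)\}\,du=c-B(y+c).\tag{1}$$

The covariate row vector of subject $i$ ranges over a convex set $\mathcal X_i\subset\mathbb R^d$ with non-empty interior. The linear quantile and linear M-quantile models with fixed effects are
$$Q_i(\tau|x)=x\beta(\tau)+\alpha_i(\tau),\tag{2}$$
$$M_i(\tau|x)=x\beta^M(\tau)+\alpha_i^M(\tau),\tag{3}$$
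for all $i$, $x\in\mathcal X_i$ and $\tau\in(0,1)$. Model (3) is the specification fitted by MQRFE. An important special case is the location-scale form
$$M_i(\tau|x)=\alpha_i+x\beta+(\sigma_i+x\gamma)\,\theta(\tau),\qquad \sigma_i+x\gamma>0.\tag{4}$$
Equation (4) restricts the curves only, and the shape of the error distribution may depend on $x$.

Below, $\underline y$ and $\bar y$ are the endpoints of the support of $F$, $V$ is uniform on $(0,1)$, and $C$ is a constant that may change from line to line. Part (i) of the next lemma is essentially due to Jones (1994).

**Lemma 1.** *Let $F$ be non-degenerate.*

*(i) $G=B/(A+B)$ is a Lipschitz distribution function with quantile function $M$, and $0<G<1$ exactly on $(\underline y,\bar y)$. In particular, $M$ is strictly increasing.*

*(ii) If $y\in(\underline y,\bar y)$ and $F$ gives positive mass to $(y-c,y+c)$, then $y$ is the only point at which $G$ takes the value $G(y)$, and $M$ is Lipschitz near that level.*

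*(iii) $|M-Q|\le c$. This also holds for degenerate $F$.*

*Proof.* The functions $A$ and $B$ are Lipschitz, and $A+B=\mathbb E\min(|Y-y|,c)$ is bounded away from zero. Almost everywhere,
$$(A+B)^2G'=A\{F(y)-F(y-c)\}+B\{F(y+c)-F(y)\}.$$
This gives (i). Under the conditions of (ii), it bounds $G'$ away from zero near $y$. For (iii), we have $B\ge c\tau$ and $A\le c(1-\tau)$ at $y=Q(\tau)+c$, whereas $B<c\tau$ and $A>c(1-\tau)$ for $y<Q(\tau)-c$. ∎

### 2.2 Existence of linear M-quantile models

Write $\operatorname{logit}\tau=\log\{\tau/(1-\tau)\}$. The first result covers $g_1$, $g_2$ and $g_3$ at once.

**Theorem 1.** *Let $g$ be even and convex, with $g'$ positive and concave on $(0,\infty)$, and let $\sigma>0$. Let $S_k,S_k'$, $k\ge1$, be independent, where $S_k$ and $S'_k$ have density proportional to $g'(u)e^{-ku/\sigma}$ on $(0,\infty)$. Then*
$$U_\sigma=\sum_{k\ge1}(S_k-S_k')$$
*converges almost surely, has a positive density, and has $g$-quantile function $\sigma\operatorname{logit}\tau$. For $g=g_3$, no other distribution has this M-quantile function.*

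*Proof.* Replacing $g$ by $g(\sigma\,\cdot)$, we may take $\sigma=1$. Since $g'(u)/u$ is non-increasing, $S_k$ is stochastically smaller than a Gamma variable with shape 2 and rate $k$. Thus $\sum_k\mathbb ES_k^2<\infty$, and the series converges. Its first term has a positive density, hence so does $U_1$.

For $|s|<1$, the same comparison gives
$$\mathbb Ee^{s(S_k-S_k')}\le\tfrac12\{(1-s/k)^{-4}+(1+s/k)^{-4}\}=1+O(k^{-2}).$$
Put $L(s)=\int_0^\infty g'(u)e^{-su}du$. By uniform integrability, $\phi(s)=\mathbb Ee^{sU_1}$ is the limit of
$$\phi_K(s)=\prod_{k=1}^K\frac{L(k-s)L(k+s)}{L(k)^2}.$$
For $0<s<1$, the products telescope:
$$\phi_K(s)L(s)L(K+1-s)=\phi_K(s-1)L(1-s)L(K+s).$$
Since $L(K+a)/L(K)=\mathbb Ee^{-aS_K}\to1$ for $a>0$, we obtain
$$\phi(s)L(s)=\phi(s-1)L(1-s).\tag{5}$$
By Fubini's theorem, the left side is $\int e^{sy}A(y)dy$ and the right side is $\int e^{(s-1)y}B(y)dy$. Uniqueness of Laplace transforms and continuity give $B(y)=e^yA(y)$ for all $y$. As $A>0$, the $g$-quantile is $\operatorname{logit}\tau$.

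Now let $g=g_3$. Then $L(s)=(1-e^{-cs})/s^2$ and, with $q=e^{-c}$,
$$\phi(s)=\Big(\frac{\pi s}{\sin\pi s}\Big)^2\prod_{k\ge1}\frac{(1-q^ke^{cs})(1-q^ke^{-cs})}{(1-q^k)^2},\qquad|\operatorname{Re}s|<1.\tag{6}$$
This function has no zero in the strip.

Suppose that $Y$ also has M-quantile function logit. Then $B=e^yA$ with $A,B\le c$, so (1) gives $\mathbb P(Y>y+c)\le e^{-y}$ and $\mathbb P(Y\le y-c)\le e^y$. Hence $\tilde\phi(s)=\mathbb Ee^{sY}$ is analytic in the strip and satisfies (5). The ratio $\tilde\phi/\phi$ therefore extends to an entire function of period 1.

By (6), this ratio is $O(|s|^{-2}e^{2\pi|\operatorname{Im}s|})$ on $|\operatorname{Re}s|\le1/2$. As a function of $z=e^{2\pi is}$, it is thus $o(|z|)$ at infinity and $o(1/|z|)$ at zero. It is therefore constant, and equals its value 1 at $s=0$. ∎

**Remark 1.** Let $Y_{ij}$, given $X_{ij}=x$, be distributed as $\alpha_i+x\beta+U_{\sigma_i+x\gamma}$. Then (4) holds wherever $\sigma_i+x\gamma>0$, with $\beta^M(\tau)=\beta+\gamma\operatorname{logit}\tau$. For $g_1$, Theorem 1 is the classical series for the logistic distribution. For $g_2$, $U_\sigma$ is a sum of two independent logistic variables. Solving equations like (5) by infinite products is a standard device for generalized gamma functions and exponential functionals (Webster, 1997; Bertoin and Yor, 2005).

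Locally in $x$, the slope function is unrestricted.

**Theorem 2.** *Let $c,\sigma>0$, and let $b:(0,1)\to\mathbb R^d$ be infinitely differentiable with compact support. There is $\varepsilon>0$ such that, for $\|x\|<\varepsilon$, the curve $\sigma\operatorname{logit}\tau+xb(\tau)$ is the M-quantile function of a distribution with a positive density, which is continuous in $(x,y)$.*

*Proof.* Rescaling changes only $c$ and $b$, so take $\sigma=1$. Let $F_0,A_0,B_0$ refer to $U_1$. By (6), they are infinitely differentiable. Since $g_3'$ is non-decreasing, the density of $S_1-S_1'$ is at least a positive multiple of $e^{-|y|}$. By convolution, the same holds for $F_0'$.

For small $x$, the map $z\mapsto z+xb\{e^z/(1+e^z)\}$ has a smooth increasing inverse $\ell_x$. We have $\ell_x(y)=y$ when $x=0$, and also when $y$ is outside a fixed compact set. We need a distribution with $B=e^{\ell_x}A$. Writing $B=B_0+\eta$ and using (1), this becomes
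$$\eta(y)+e^{\ell_x(y)}\eta(y+c)=\nu(y),\qquad\nu(y):=\{e^{\ell_x(y)}-e^y\}A_0(y).\tag{7}$$

Define
$$w(y)=\exp\Big[-\frac{(y-c/2)^2}{2c}+\sum_{k\ge0}\{\ell_x(y+kc)-y-kc\}\Big],\qquad\xi(y)=\sum_{k\ge0}(-1)^k\frac{\nu(y+kc)}{w(y+kc)}.$$
Both sums have a bounded number of non-zero terms. They are smooth in $(x,y)$, and each of their derivatives in $y$ is uniformly $O(\|x\|)$. We have $w(y)=e^{\ell_x(y)}w(y+c)$ and $\xi(y)+\xi(y+c)=\nu(y)/w(y)$. Hence $\eta=w(\xi+\zeta)$ solves (7) for any $\zeta$ with $\zeta(y+c)=-\zeta(y)$.

We choose $\zeta$ so that $\sum_{k\in\mathbb Z}\eta(y+kc)$ is constant. This sum equals $P(y)+\zeta(y)\Theta(y)$, where
$$P(y)=\sum_{k\in\mathbb Z}(w\xi)(y+kc),\qquad\Theta(y)=\sum_{k\in\mathbb Z}(-1)^kw(y+kc).$$
The function $P$ has period $c$, and $\Theta(y+c)=-\Theta(y)$. At $x=0$, Jacobi's triple product identity gives
$$\Theta(y)=w(y)\prod_{k\ge1}(1-q^k)(1-q^{k-1}e^{-y})(1-q^ke^{y}),\qquad q=e^{-c}.$$
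Its real zeros are the points of $c\mathbb Z$, and they are simple. For small $x$, $\Theta$ therefore has exactly one zero $y_x$ modulo $c$, which is simple and depends smoothly on $x$. Set
$$\zeta(y)=\{P(y_x)-P(y)\}/\Theta(y).$$
The numerator vanishes at every zero of $\Theta$, so $\zeta$ is smooth in $(x,y)$. It changes sign under $y\mapsto y+c$ and vanishes when $x=0$. With this choice, $\sum_k\eta(y+kc)$ is constant and $|\eta^{(j)}(y)|\le C\|x\|e^{-|y|}$ for $j\le2$.

Finally, put
$$F_x(y)=F_0(y)+\sum_{k\ge0}\eta'(y-kc)=F_0(y)-\sum_{k\ge1}\eta'(y+kc).$$
Use the first expression for $y\le0$ and the second for $y>0$. They show that $F_x-F_0$ and its derivative are bounded by $C\|x\|e^{-|y|}$. Thus $F_x$ is a distribution function with a positive continuous density when $x$ is small. The first sum telescopes on integration, giving $\int_{y-c}^yF_x=B_0(y)+\eta(y)$, as required. ∎

**Remark 2.** A smooth function on $[\delta,1-\delta]$ extends to one with compact support in $(0,1)$. Adding shifts $\alpha_i$, we obtain Model (3) on a small ball, with $\beta^M$ prescribed arbitrarily on $[\delta,1-\delta]$.

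### 2.3 Smoothness on an unbounded covariate range

Suppose that (4) holds and that $\sigma_i+x\gamma$ is unbounded on some $\mathcal X_i$. Then all large multiples of $\theta$ are M-quantile functions. For quantiles and expectiles, this would impose nothing further on $\theta$. The Huber loss behaves differently.

**Theorem 3.** *Let $\theta$ be non-constant, and suppose that $\sigma\theta$ is the M-quantile function of some distribution for every $\sigma>\sigma_0$. Then $\theta$ is the quantile function of a distribution function $G$ that is infinitely differentiable on $\mathbb R$. Moreover, $G'$ belongs to the Sobolev space $\mathcal H^s(\mathbb R)$ for every $s\ge0$.*

*Proof.* We use a frequency bootstrap of the kind familiar from elliptic regularity. Divide the response by $\sigma$. For every small $h>0$, $\theta$ is then the M-quantile function, with tuning constant $h$, of some variable $Y_h$. By Lemma 1, $\theta$ is the quantile function of a Lipschitz $G$, which does not depend on $h$. In particular, $G'\in\mathcal H^0$. It suffices to show that $G'\in\mathcal H^s$ implies $G'\in\mathcal H^{s+1/4}$.

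Let $H$ be the distribution function of $Y_h+hV$, with $V$ independent of $Y_h$, and let $p(y)=H(y+h)-H(y)$. By (1), $B=hH$ and $A+B=h(1-p)$. Hence
$$H=G-Gp,\qquad H(y)\le G(y)\le H(y+h).\tag{8}$$
It follows that $0\le p(y)\le G(y+h)-G(y-h)\le Ch$. Since $\int p=h$, we get $\|p\|_2\le Ch$.

Put $\omega=2\pi/h$ and $I(u)=\int u(y)p(y)e^{i\omega y}dy$. The characteristic function of $hV$, and hence that of $H$, vanishes at $\omega$. By (8) and integration by parts, the characteristic function $\chi$ of $G$ satisfies
$$\chi(\omega)=-i\omega I(G).\tag{9}$$

Let $\Omega=\omega^{1-\epsilon}$ with $\epsilon=1/\{8(s+1)\}$. Fix a Schwartz function $\kappa$ whose Fourier transform equals 1 on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. Write $G=G_0+G_1$, where $G_0$ is the convolution of $G$ with $\Omega\kappa(\Omega\,\cdot)$. Then $\|G_0\|_\infty\le C$, the spectrum of $G_0$ lies in $[-\Omega,\Omega]$, and $G'\in\mathcal H^s$ gives $\|G_1\|_2\le C\Omega^{-s-1}$.

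Define recursively
$$u_0=G_0,\qquad v_j(y)=u_j(y)-u_j(y-h),\qquad u_{j+1}=G_0v_j.$$
The functions $v_j$ and $u_{j+1}$ lie in $L^1\cap L^2$, and $u_j$ has spectrum in $[-(j+1)\Omega,(j+1)\Omega]$. We have $\|v_0\|_2\le Ch$. For $j\ge1$, Plancherel's identity gives $\|v_j\|_2\le(j+1)h\Omega\|u_j\|_2$. Therefore, for each fixed $j$,
$$\|v_j\|_2+\|u_{j+1}\|_2\le C_j\,h\,(h\Omega)^j.\tag{10}$$

Because $e^{i\omega y}$ has period $h$, a change of variable gives $I(u_j)=-\int v_jHe^{i\omega y}dy$. For $j=0$ there is a boundary term at $+\infty$. It vanishes because $u_0$ and $H$ tend to 1 and $e^{i\omega y}$ integrates to zero over a period. Substituting (8), we get
$$I(u_j)=I(u_{j+1})-\int u_{j+1}e^{i\omega y}dy-\int v_jG_1(1-p)e^{i\omega y}dy.$$
The first integral is zero when $(j+2)\Omega<\omega$. The second has modulus at most $\|v_j\|_2\|G_1\|_2$.

Fix $K$ with $\epsilon(K-1)\ge s+1$, and iterate $K$ times. For large $\omega$, (10) yields
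$$|I(G)|\le\Big(\|p\|_2+\sum_{j<K}\|v_j\|_2\Big)\|G_1\|_2+\|u_K\|_2\|p\|_2\le Ch\,\Omega^{-s-1}.$$
By (9), $|\chi(\omega)|\le C\omega^{-s-7/8}$. As $h$ varies, this holds for every large $\omega$. Hence $G'\in\mathcal H^{s+1/4}$. ∎

**Remark 3.** Theorem 3 excludes the uniform, exponential and Laplace shapes. It is not enough to assume an unbounded sequence of scales. If $Y$ is uniform on $\{0,c,\dots,kc\}$, then $Y+cV$ is uniform on $[0,(k+1)c]$, and (1) gives $M(\tau)=kc\tau$. So $\sigma\tau$ is an M-quantile function whenever $\sigma/c$ is a positive integer, and yet it fails to be one for an unbounded set of other $\sigma$.

### 2.4 Compatibility with the linear quantile model

We next determine when (2) and (3) hold together. Three collinear covariate values suffice, and no moment or smoothness condition is needed.

**Proposition 1.** *Fix $t\in(0,1)$. Let $F_0,F_t,F_1$ be distributions with $Q_t=(1-t)Q_0+tQ_1$. Then $M_t=(1-t)M_0+tM_1$ on $(0,1)$ if and only if one of the following holds.*

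*(a) $\min\{Q_0(v)-Q_0(u),2c\}=\min\{Q_1(v)-Q_1(u),2c\}$ for all $u<v$.*

*(b) The supports of $F_0$ and $F_1$ have diameter at most $c$, and one of $Q_0,Q_1$ is an affine function of the other.*

Condition (a) says that the distributions are translates of each other, except that gaps of length at least $2c$ may be resized. In case (b), no residual is ever clipped.

*Proof.* Let $s\in\{0,t,1\}$. Under (a), $[Q_s(V)-Q_s(\tau)]_{2c}$ does not depend on $s$. By Lemma 1(iii), neither does $M_s(\tau)-Q_s(\tau)$. Under (b), the M-quantiles are expectiles, which are location and scale equivariant. This proves sufficiency.

For necessity, write $\Delta a=(1-t)a_0+ta_1-a_t$ and $R_s=Q_s(V)-M_s(\tau)$. By hypothesis, $\Delta R=0$. Define
$$J_\tau(k)=\mathbb E\,\Delta(R-k)_+=\mathbb E\big[\min\{(1-t)|R_0-k|,\,t|R_1-k|\}\,\mathbb 1_{(R_0-k)(R_1-k)<0}\big].$$
By Lemma 1(iii), $R_s\ge-c$ when $V\ge\tau$, and $R_s\le c$ when $V\le\tau$. Hence
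$$0\le J_\tau(k)\le2c\,\mathbb P\{(R_0-k)(R_1-k)<0\},\qquad|k|\le c.\tag{11}$$
We have $\mathbb E\rho_\tau'(R_s)=0$ and
$$\rho_\tau'(u)=(1-\tau)\{(u+c)_+-c\}+(2\tau-1)u_+-\tau(u-c)_+.$$
Applying $\Delta$ gives
$$(1-\tau)J_\tau(-c)+(2\tau-1)J_\tau(0)=\tau J_\tau(c).\tag{12}$$

*Step 1: two monotone functions.* Put
$$D_+(\tau)=\int_0^cJ_\tau(k)\,dk,\qquad D_-(\tau)=\int_{-c}^0J_\tau(k)\,dk,\qquad D=\tau D_++(1-\tau)D_-.$$
Since $g_3(u_+)=\int_0^c(u-k)_+dk$ and $g_3(u_-)=\int_{-c}^0(k-u)_+dk$, we have $D_\pm=\mathbb E\,\Delta g_3(R_\pm)$. For $Y_s\sim F_s$, define the finite quantities
$$\Lambda_s^\pm(y)=\mathbb E\big[g_3\{(Y_s-y)_\pm\}-g_3\{(Y_s-M_s(1/2))_\pm\}\big],$$
$$\Lambda_s(\tau)=\min_y\{\tau\Lambda_s^+(y)+(1-\tau)\Lambda_s^-(y)\}.$$
The minimum is attained at $M_s(\tau)$, and $\Lambda_s$ is concave. Its derivative is therefore $(\Lambda_s^+-\Lambda_s^-)\{M_s(\tau)\}$ almost everywhere. Also,
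$$D(\tau)=\Delta\Lambda(\tau)+\tau D_+(1/2)+(1-\tau)D_-(1/2).$$
Thus $D$ is locally Lipschitz and $D'=D_+-D_-$ almost everywhere. Equivalently,
$$\Big(\frac D{1-\tau}\Big)'=\frac{D_+}{(1-\tau)^2}\ge0,\qquad\Big(\frac D\tau\Big)'=-\frac{D_-}{\tau^2}\le0.\tag{13}$$
So $D$ is either identically zero or everywhere positive.

*Step 2: $D\equiv0$ implies (a).* If $D\equiv0$, then $[R_0]_c=[R_1]_c$ almost surely. By left-continuity,
$$[Q_0(v)-M_0(\tau)]_c=[Q_1(v)-M_1(\tau)]_c\quad\text{for all }v,\tau.$$
Suppose that $0\le Q_0(v)-Q_0(u)<2c$. Some $M_0(\tau)$ is at distance less than $c$ from both points. This is trivial if $F_0$ is degenerate, and otherwise follows from Lemma 1(ii) applied near their midpoint. Hence $Q_1(v)-Q_1(u)=Q_0(v)-Q_0(u)$. Exchanging the indices gives (a).

From now on, assume that (a) fails, so that $D>0$. The hypothesis and both conclusions are invariant under exchanging the indices 0 and 1, with $t$ replaced by $1-t$. They are also invariant under $Y\mapsto-Y$, which maps $Q(\tau)$ and $M(\tau)$ to $-Q(1-\tau)$ and $-M(1-\tau)$ outside a countable set of levels.

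*Step 3: the supports are bounded.* As $\tau\to1$, $M_s(\tau)\to\bar y_s$. By (11), $D_+\to0$ and $D_-\le2c^2$, so $D\to0$. Integrating the second identity in (13) gives
$$\frac{D(\tau)}{1-\tau}=\frac{\tau}{1-\tau}\int_\tau^1\frac{D_-(v)}{v^2}\,dv\le\sup_{v>\tau}D_-(v)\le2c^2.\tag{14}$$
If $\bar y_0=\bar y_1=\infty$, then (11) gives $D_-\to0$. The left side of (14) is positive and non-decreasing, so this is impossible.

Suppose that $\bar y_0<\infty=\bar y_1$. Fatou's lemma gives
$$\liminf_{\tau\to1}J_\tau(-c)\ge(1-t)\,\mathbb E(Y_0-\bar y_0+c)_+>0.$$
For $\tau$ near 1 we have $R_0\le c/4$, so $J_\tau(k)\ge J_\tau(c)/3$ for $k\in[c/2,c]$. By (12), $D_+\ge c(1-\tau)J_\tau(-c)/6$. The first identity in (13) now forces $D/(1-\tau)\to\infty$, contrary to (14). By symmetry and reflection, both supports are bounded.

*Step 4: (b) holds.* For $\tau>1/2$, (12) shows that $J_\tau(c)=0$ implies $J_\tau(0)=J_\tau(-c)=0$. For $\tau<1/2$, $J_\tau(-c)=0$ implies $J_\tau(0)=J_\tau(c)=0$.

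If $F_0$ is degenerate, then $R_0=0$, and $R_1<c$ for $\tau$ near 1. Thus $J_\tau(-c)=0$, which means $R_1\ge-c$. Letting $\tau\to1$ gives (b). We may therefore assume that neither distribution is degenerate. There are two cases.

- *Case 1.* Each support lies in $(M_s(1/2)-c,\,M_s(1/2)+c)$. Put $T=(0,1)$.
- *Case 2.* Otherwise, after a reflection if necessary, $\tau_*=\max_{s=0,1}G_s(\bar y_s-c)\ge1/2$. Put $T=(\tau_*,1)$.

Translate so that $\bar y_0=\bar y_1=0$. For $\tau\in T$ and $s=0,1$, we have $R_s<c$ if $\tau\ge1/2$, and $R_s>-c$ if $\tau\le1/2$. So $M_s$ is locally Lipschitz on $T$ by Lemma 1(ii), and $J_\tau$ vanishes at $-c,0,c$ for $\tau\in T\setminus\{1/2\}$. Consequently, for all but countably many $\tau\in T$,
$$F_0\{M_0(\tau)+k\}=F_1\{M_1(\tau)+k\},\qquad k\in\{-c,0,c\}.\tag{15}$$

At these levels, $p_+=F_s(M_s+c)-F_s(M_s)$ and $p_-=F_s(M_s)-F_s(M_s-c)$ do not depend on $s$. Let $Z_s=(A_s+B_s)(M_s)>0$. Differentiating $B_s(M_s)=\tau Z_s$ and $A_s(M_s)=(1-\tau)Z_s$ gives, almost everywhere,
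$$Z_s'=(p_--p_+)M_s',\qquad Z_s=\{\tau p_++(1-\tau)p_-\}M_s'.$$
Thus $Z_s'/Z_s$ and $M_s'/Z_s$ do not depend on $s$. For some $r>0$, it follows that $Z_1=rZ_0$ and $M_1'=rM_0'$. Letting $\tau\to1$, we obtain $M_1=rM_0$ on $T$ and $B_1(0)=rB_0(0)$. We may assume that $r\le1$.

Write $M_0(T)=(y_*,0)$. By (15) and right-continuity,
$$F_1(ry)=F_0(y),\qquad F_1(ry-c)=F_0(y-c),\qquad y_*<y<0.\tag{16}$$
The first equality in fact holds on $(-c,0)$. In Case 1 it holds on $\mathbb R$, because $y_*=\underline y_0$ and $ry_*=\underline y_1$. In Case 2, $y_*\ge-c$ and $G_0(y_*)=G_1(ry_*)=\tau_*$. If $y_*>-c$, Lemma 1(ii) would give $G_s(-c)<\tau_*$ for both $s$, contrary to the definition of $\tau_*$. So $y_*=-c$.

If $r=1$, then $F_0=F_1$ on $(y_*-c,\infty)$ and $M_0=M_1$ on $T$. This gives $D=0$ on $T$, a contradiction. Hence $r<1$, and
$$\int_{-c}^0F_1=B_1(0)=rB_0(0)=\int_{-rc}^0F_1.$$
So $F_1$ vanishes below $-rc$. By the second equality in (16), $F_0$ vanishes below $-c$. Therefore $Q_1=rQ_0$ and both supports lie in $[-c,0]$, which is (b). ∎

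**Theorem 4.** *Assume Model (2). Suppose that, for one subject $i$ and one $x_0\in\mathcal X_i$, the support of the response is an interval of length greater than $c$, possibly infinite. Then Model (3) holds if and only if $\beta(\tau)$ does not depend on $\tau$. In that case, $\beta^M=\beta$.*

*Proof.* If $\beta$ is constant, (3) follows from translation equivariance. Conversely, apply Proposition 1 to $x_0$, any $x\in\mathcal X_i$ and their midpoint. Case (b) is excluded. Since $Q_i(\cdot|x_0)$ is continuous, (a) shows that $(x-x_0)\beta(\tau)$ is locally constant in $\tau$, hence constant. As $\mathcal X_i$ has interior points, $\beta$ is constant. ∎

**Corollary 1.** *Suppose that one conditional support is a non-degenerate interval, and that Model (3) holds for each term of a sequence of tuning constants tending to zero. Then, for each subject, the conditional distributions are translates of one another, with a common constant slope.*

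*Proof.* By Lemma 1(iii), Model (2) holds in the limit. Apply Theorem 4 with a small enough tuning constant from the sequence. ∎

**Remark 4.** Case (b) shows that the length condition in Theorem 4 is sharp. Linearity on a compact set of levels is also insufficient. If $Y$ is uniform on $[0,\sigma]$, then (1) gives $M(\tau)=c/2+\tau(\sigma-c)$ whenever this value lies in $[c,\sigma-c]$. For $\sigma\ge6c$, the M-quantiles are thus linear in $\sigma$ at all levels in $[0.1,0.9]$.

## 3 Application to Monte Carlo designs

The heteroscedastic design of Danilevicz et al. (2024) is
$$Y_{ij}=\alpha_i+X_{ij}\beta+(1+X_{ij}\gamma)U_{ij},$$
with $\gamma=0.1$, $c=1$, and normal, $t_3$ or $\chi_3^2$ errors. We consider covariate values with $1+x\gamma>0$.

In all three cases, Theorem 4 shows that Model (3) fails on every covariate interval and for every $c$. For normal and $t_3$ errors, $G$ is real-analytic with a positive derivative, so $M$ is real-analytic in $\tau$. Given three covariate values, the M-quantiles are then collinear at only finitely many levels in $[0.1,0.9]$.

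For $\chi_3^2$ errors, changing the error distribution with $x$ cannot recover the intended curves. The $\chi^2_3$ distribution function behaves like $y^{3/2}$ at zero. By Theorem 3, no family of conditional distributions has the curves $(1+x\gamma)Q_{\chi_3^2}(\tau)$ as M-quantiles on the whole half-line.

These statements concern exact specification, and the discrepancy is bounded by Lemma 1(iii). It does, however, enter any simulated bias measured against the quantile slope. Remark 1 supplies a design that avoids it: draw the error as $U_{1+x\gamma}$. Model (3) is then exact, with $\beta^M(\tau)=\beta+\gamma\operatorname{logit}\tau$.

## 4 Conclusion

For a fixed tuning constant, the linear M-quantile model can hold with level-dependent slopes. It holds on a half-space of covariates with the logit shape, and on a small ball with any smooth slope on a compact interval of levels. On an unbounded range of scales, a non-constant shape must have an infinitely differentiable inverse. Under the support condition of Theorem 4, QRFE and MQRFE are both correctly specified at all levels only when the slopes are constant.

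Two questions remain open. Theorem 3 gives only a necessary condition, and we do not know whether the normal shape is admissible at all large scales. We also do not treat tuning constants that vary with the level, as they do when residuals are standardized separately at each $\tau$.
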